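\documentclass{amsart}
\usepackage{a4wide,amssymb,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\MM}{\mathbb M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\St}{\mathcal S}
\newcommand{\LL}{\mathcal L}
\newcommand{\Dt}{\widetilde D}
\newcommand{\half}{\tfrac12}
\renewcommand{\div}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Diffusions with exactly prescribed density and current]{Large deviations of diffusions with exactly prescribed density and current on compact manifolds of dimension at most three}
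\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A smooth non-degenerate diffusion on a closed manifold is conditioned on the exact value of its occupation measure up to time $T$, with or without the exact value of its empirical current. In dimension at most three we prove that, along convergent sequences of such values, the conditioned empirical process satisfies a full large deviation principle. The rate function is the ergodic control cost, restricted to stationary processes with the limiting density (and current), minus its minimum. Only a set of values of probability $e^{-CT}$ is excluded, with $C$ arbitrary. Rare values are therefore covered, and the limiting density need not be smooth or positive. Under the same conditions the log likelihood ratio of two smooth drifts, based on the starting point and the occupation measure, is to leading order $T$ times the difference of their Donsker--Varadhan functionals. Both statements are false in every dimension greater than three.
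\end{abstract}

\keywords{Large deviations, occupation measure, current, equivalence of ensembles, ergodic control, double points}
\subjclass[2020]{Primary 60F10; Secondary 60J60, 93E20, 58J65}
\maketitle

\section{Introduction}

The Level 2 and Level 2.5 large deviation principles (LDPs) for the empirical density $\rho_T$ and the empirical current $J_T$ of a diffusion are often summarized as
\begin{equation}\label{eq:formal}
\P(\rho_T=\rho)\approx e^{-TI(\rho)},\qquad \P(\rho_T=\rho,\ J_T=J)\approx e^{-TI(\rho,J)},
\end{equation}
and the process conditioned on such an event is identified with the solution of an ergodic control problem. On compact manifolds these control problems were analysed by Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK}. They reduced the problem with fixed density to a linear PDE, and ended by asking which quantities specify the long term behaviour of a Markov process.

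The theorems behind \eqref{eq:formal} concern weak neighbourhoods of $\rho$ and $J$. The exact value of $\rho_T$ is much finer information: its support, for example, is the entire trace of the path. We ask whether the theory survives when the equality signs in \eqref{eq:formal} are taken literally. For a generator $\half\Delta+b$, with $b$ smooth, on a closed manifold of dimension $n$, the answer is yes if $n\le3$ and no if $n\ge4$.

To be more precise, let $n\le 3$ and $C>0$. We discard an event of probability at most $e^{-CT}$ and consider any convergent sequence of the remaining observations. Given the exact value of $\rho_T$, or of $(\rho_T,J_T)$, the empirical process then satisfies an LDP, with the rate function predicted by control theory (Theorem~\ref{thm:main}). Moreover the first formula in \eqref{eq:formal} holds for Radon--Nikodym derivatives. For two smooth drifts $b,b'$ and a common starting point,
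\[
\frac1T\log\frac{d\,\mathrm{Law}_{b'}(\rho_T)}{d\,\mathrm{Law}_b(\rho_T)}\longrightarrow I_b(\rho)-I_{b'}(\rho)
\]
along observations converging to $\rho$ (Corollary~\ref{cor:likelihood}).

\subsection{Historical overview of conditioning on density and current}

The LDP for $\rho_T$ is due to Donsker and Varadhan \cite{DV1} and G\"artner \cite{Gartner}, and the Level 3 LDP for the empirical process to Donsker and Varadhan \cite{DV4}. For Level 2.5 see \cite{CCMT,KKT,BC}. An LDP describes the process conditioned on sets with non-empty interior, or on sufficiently slowly shrinking neighbourhoods of a thin set. This is the Gibbs conditioning principle \cite{CCC,SZ,CG}. Chetrite and Touchette \cite{CT} relate conditioning on an additive observable to the control problems of \cite{BCCK}, and Schmidt \cite{Schmidt} recently obtained a local equivalence of ensembles for conditioned Brownian motion. These results do not apply to the exact value of a whole occupation measure.

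Exact conditioning is understood in two settings. For finite Markov chains, conditioning on the transition counts leads to a counting problem, solved by Whittle \cite{Whittle}. One-dimensional Brownian motion conditioned on its local times was described by Warren and Yor \cite{WY} and Aldous \cite{Aldous}; see also \cite{Dremaux}. In both settings the process returns to given points, which fails for $n\ge2$. What the occupation measure reveals about a Brownian path in the plane or in space is studied in \cite{PPPY,ZZ}. We know of no earlier large deviation result for a diffusion conditioned on its occupation measure in dimension two or three.

\subsection{Double points and exchange of path segments}

If two stretches of a path both pass through $x$ and then through $y$, their segments from $x$ to $y$ may be exchanged without altering $\rho_T$ or $J_T$. This operation is not new. It is the block switch of Diaconis and Freedman \cite{DF}, and Miller, Sheffield and Werner \cite{MSW} used it to show that non-simple SLE curves are not determined by their range. Reversing a Brownian loop, which also preserves $\rho_T$, appears in \cite{PPPY}. Double points exist precisely for $n\le3$ \cite{DEK}.

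The operation shows that the path is not determined. An LDP requires much more, namely that the exact data impose no constraint at exponential scale beyond their weak limit, even on very unlikely events. We obtain this by showing that invariance under exchanges passes to the long term limit as an algebraic identity, and that this identity is a sufficient condition for optimality in an ergodic control problem with memory. The second step is modelled on the variational principle for Gibbs measures.

\subsection{Outline and aims of this paper}

The conditioning problem is stated in Section~\ref{sec:setting} and its ergodic counterpart in Section~\ref{sec:ergodic}. Section~\ref{sec:exchange} derives the exchange identity and proves that it implies optimality. The main theorem follows in Section~\ref{sec:main}. Section~\ref{sec:density} treats likelihood ratios and the linear PDE for fixed density, and Section~\ref{sec:high} treats $n\ge4$. Open questions are collected in Section~\ref{sec:discussion}. An approximation argument is deferred to Appendix~\ref{app}.

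\subsection{Notation}

Throughout, $(M,g)$ is a smooth compact connected Riemannian manifold of dimension $n$ without boundary. Its volume measure $dx$ is normalized to have mass one, and $\mathfrak X(M)$ is the space of smooth vector fields. Let $X$ be the coordinate process on $\Omega=C([0,\infty);M)$, and put $\theta_sX=(X_{s+t})_{t\ge0}$. We write $X_{[s,t]}$ for a segment of $X$, shifted to start at time zero, $\F_{[s,t]}$ for the $\sigma$-algebra it generates, and $\F_t=\F_{[0,t]}$. A function on $\Omega$ is \emph{local} if it is $\F_\ell$-measurable for some $\ell$.

The space $\mathcal P(\Omega)$ of probability measures carries the weak topology, and $R(f)=\E_Rf=\int f\,dR$. A stationary $R$ is extended to negative times, and $\widehat R$ is its time reversal. Relative entropy is denoted by $H(Q|P)$, and by $H_t(Q|P)$ when computed on $\F_t$. The \emph{entropy inequality} is $\E_QF\le H(Q|P)+\log\E_Pe^F$.

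\section{Problem setting}\label{sec:setting}

Fix $b\in\mathfrak X(M)$. Let $\P_x$ be the law of the diffusion with generator $\half\Delta+b$ started at $x$, and let $p_t(x,y)$ be its transition density. We fix an arbitrary initial law $\nu$ and write $\P=\P_\nu$ and $\Pb=\P_{dx}$. The empirical density, current and process are
\[
\rho_T(\varphi)=\frac1T\int_0^T\varphi(X_s)\,ds,\qquad
J_T(A)=\frac1T\int_0^T\langle A(X_s),\circ\,dX_s\rangle,\qquad
R_T=\frac1T\int_0^T\delta_{\theta_sX}\,ds .
\]
For the Stratonovich line integrals we use Borel versions valid under all $\P_x$.

Fix sequences $(\varphi_i)$ in $C^\infty(M)$ and $(A_i)$ in $\mathfrak X(M)$ which are dense in the $C^1$ norm. Through them densities and currents become points of $\R^\N$, with the product topology. Fix also bounded continuous local functions $(f_i)$ such that $R\mapsto(R(f_i))_i$ embeds $\mathcal P(\Omega)$ homeomorphically in $\R^\N$. Any given field or function of these kinds may be included in the sequences.

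We treat two cases together. Put
\[
z_T=\rho_T\quad\text{(Level 2)}\qquad\text{or}\qquad z_T=(\rho_T,J_T)\quad\text{(Level 2.5)}.
\]
Let $\G_T=\sigma(X_0,z_T)$, and fix regular conditional probabilities $\P(\,\cdot\,|\G_T)$.

\begin{problem}\label{prob:exact}
Determine the large deviations of $R_T$ under $\P(\,\cdot\,|\G_T)$. For $f$ bounded, continuous and local and $A\in\mathfrak X(M)$, determine the long term behaviour of
\[
\Lambda_T(f,A)=\frac1T\log\E\big[\exp\big(TR_T(f)+TJ_T(A)\big)\,\big|\,\G_T\big].
\]
\end{problem}

\begin{remark}
By the Gibbs variational formula, $\Lambda_T(f,A)$ is the value of a control problem with horizon $T$ in which $z_T$ is prescribed exactly. The reward is $R_T(f)+J_T(A)$, and the cost is the entropy per unit time relative to the conditioned process.
\end{remark}

\section{Ergodic reformulation of the problem}\label{sec:ergodic}

We use two known results. For stationary $R$ with marginal $\rho$ let $h(R)=\sup_{t>0}t^{-1}H_t(R|\P_\rho)$. Let $h(R)=\infty$ if $R$ is not stationary, and put $\St=\{h<\infty\}$.

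\smallskip
\noindent\textbf{(DV)} \cite{DV4}, \cite[Section 4.4]{DS}. Under $\P$ the empirical process satisfies the LDP with rate function $h$. This function has compact level sets and is affine on stationary laws. The supremum defining it is also the limit as $t\to\infty$, and for stationary $R$
\[
t\,h(R)=\E_R\,H_t\big(R(\,\cdot\,|\F_{(-\infty,0]})\,\big|\,\P_{X_0}\big).
\]

\noindent\textbf{(G)} \cite{Follmer,Leonard}, applied after embedding $M$ in Euclidean space. Let $dB$ be the martingale part of $dX$ under $\Pb$. If $Q$ has initial density $\rho_0$ and $H_t(Q|\Pb)<\infty$, then there is a progressively measurable \emph{control} $u_s\in T_{X_s}M$ such that $dB-u_s\,ds$ is a martingale differential under $Q$. Furthermore
\[
\frac{dQ}{d\Pb}\Big|_{\F_t}=\rho_0(X_0)\exp\Big(\int_0^t\langle u_s,dB_s\rangle-\half\int_0^t\|u_s\|^2ds\Big)\qquad Q\text{-a.s.},
\]
and $H_t(Q|\Pb)=\int\rho_0\log\rho_0\,dx+\half\E_Q\int_0^t\|u_s\|^2ds$.

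\smallskip
Thus $h(R)$ is the long term average cost of the control that produces $R$, which may depend on the past. Write $H_t(R)=H_t(R|\Pb)$ and $j_A=\int_0^1\langle A,\circ\,dX\rangle$. The \emph{density} of $R\in\St$ is its marginal $\rho$, and its \emph{current} is $J_R(A)=R(j_A)$. We put $z(R)=\rho$ or $z(R)=(\rho,J_R)$, according to the level.

\begin{lemma}\label{lem:basic}
Let $R\in\St$ have density $\rho$ and current $J$, and let $\kappa=\sup p_1$.
\begin{itemize}
\item[(i)] We have $\rho\ll dx$, $0\le\int\rho\log\rho\,dx\le h(R)+\log\kappa$, and $H_t(R)\le\int\rho\log\rho\,dx+t\,h(R)$. Also $\widehat R\in\St$, with density $\rho$ and current $-J$.
\item[(ii)] For almost every $s$ the control of $R$ satisfies $\E_R[u_s|X_s]=u_{\rho,J}(X_s)$, where $u_{\rho,J}\in L^2(\rho)$ is determined by the distributional identity $J=\rho(b+u_{\rho,J})-\half\nabla\rho$.
\item[(iii)] Let $r\ge0$, $t>0$, and let $\phi$ be a real Borel function. Then $R$-a.s.\ the number $\phi(X_{[-r,0]},\theta_tX)$ is a limit point of the sequence $\phi(X_{[-r,0]},\theta_{t+k}X)$, $k\in\N$.
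\end{itemize}
\end{lemma}

\begin{proof}
(i) Under $\P_\rho$ the law of $X_1$ has density at most $\kappa$, and the entropy of $\rho$ relative to this law is at most $h(R)$. Together with the chain rule this gives the inequalities. So a stationary $R$ lies in $\St$ if and only if $H_t(R)=O(1+t)$. By (G) this condition does not depend on $b$, and for $b=0$ the law $\Pb$ is reversible. Stratonovich integrals change sign under reversal.

(ii) By (G) and stationarity,
\[
tJ(A)=\E_R\int_0^t\big[\langle A(X_s),b(X_s)+u_s\rangle+\half\div A(X_s)\big]\,ds .
\]
Differentiate in $t$ and let $A$ run through $(A_i)$.

(iii) If the first argument of $\phi$ is frozen, this is Poincar\'e recurrence. By the last formula of (DV) for $\widehat R$, and since $t>0$, the conditional law of $X_{[-r,0]}$ given $\theta_tX$ is absolutely continuous with respect to $\Pb|_{\F_r}$. Hence the law of $(X_{[-r,0]},\theta_tX)$ is absolutely continuous with respect to $\Pb|_{\F_r}\otimes R$, and Fubini's theorem applies.
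\end{proof}

The ergodic counterpart of Problem~\ref{prob:exact} is the following.

\begin{problem}\label{prob:ergodic}
Given $z$, $f$ and $A$, maximize $R(f)+J_R(A)-h(R)$ over $R\in\St$ subject to $z(R)=z$.
\end{problem}

At Level 2, with $f=0$ and Markov controls, this is the fixed density problem of \cite[Section 5]{BCCK}, up to the sign of $A$. Define
\[
I(z)=\inf_{z(R)=z}h(R),\qquad \Lambda_z(f,A)=I(z)+\sup_{z(R)=z}\big[R(f)+J_R(A)-h(R)\big].
\]

We call a sequence $Q_k\in\mathcal P(\Omega)$, with times $T_k\to\infty$, of \emph{finite cost} if $H(Q_k|\P)\le CT_k$ for some $C$. We often write $T$ for $T_k$. Along such sequences weak convergence extends to measurable observables. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:limit}
Suppose $H(Q_k|\P)\le CT_k$. Then the laws of $R_T$ under $Q_k$ are tight, and every limit $\Gamma$ satisfies $\int h\,d\Gamma\le C$. Let $q$ be a bounded Borel function on $\Omega^2$, local in each variable, and let $A\in\mathfrak X(M)$. Along a subsequence with limit $\Gamma$,
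\[
\big(R_T,\ (R_T\otimes R_T)(q),\ J_T(A)\big)\longrightarrow\big(R,\ (R\otimes R)(q),\ J_R(A)\big)\quad\text{in law},
\]
where $R$ has law $\Gamma$, and the variables $J_T(A)$ are uniformly integrable. Furthermore $R\mapsto J_R(A)$ is continuous on the level sets of $h$.
\end{lemma}

\section{Exchange of path segments -- conditions for optimality}\label{sec:exchange}

In this section $f$ is a fixed bounded continuous $\F_\ell$-measurable function, with $\ell>0$.

\subsection{Necessary condition for a long term limit}

We consider continuous paths $\gamma$ of finite positive duration $|\gamma|$, and write $\gamma\gamma'$ for concatenation and $\widehat\gamma$ or $\gamma^\wedge$ for reversal. Let $\P^{x,y}_t$ be the law of the diffusion bridge of duration $t$, and put
\[
\mu^{x,y}=\int_0^\infty p_t(x,y)\,\P^{x,y}_t\,dt,\quad \mu^{\cdot,y}=\int\mu^{x,y}dx,\quad\mu^{x,\cdot}=\int\mu^{x,y}dy,\quad\mu=\iint\mu^{x,y}dx\,dy .
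\]
Thus $\mu=\int_0^\infty\Pb|_{\F_t}\,dt$. Reversal preserves its null sets, because these do not depend on $b$. Let
\[
\mu_3^{x,y}=\mu^{\cdot,x}\otimes\mu^{x,y}\otimes\mu^{y,\cdot},\qquad
\mu_3=\iint\mu_3^{x,y}dx\,dy,\qquad
\MM=\iint\mu_3^{x,y}\otimes\mu_3^{x,y}\,dx\,dy .
\]
By the Markov property, $\mu_3$ describes the three pieces $(\xi,\eta,\zeta)$ obtained by cutting a $\mu$-distributed path at two Lebesgue distributed times. The $\sigma$-finite measure $\MM$ describes two triples $(\xi,\eta,\zeta)$ and $(\xi',\eta',\zeta')$ with common junctions $x,y$. It is invariant under $\eta\leftrightarrow\eta'$.

The next lemma is the only source of the restriction $n\le3$. Its proof is a form of the classical moment computation for intersection local times.

\begin{lemma}\label{lem:ac}
Suppose $n\le3$. The image of $\MM$ under $(\xi\eta\zeta,\xi'\eta'\zeta')$ is absolutely continuous with respect to $\mu\otimes\mu$.
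\end{lemma}

\begin{proof}
Fix $K$, let $\mu_K$ be the restriction of $\mu$ to $|\gamma|\le K$, and put $\mathsf G(x,y)=\int_0^Kp_t(x,y)\,dt$. For $t\le K$ we have $\|p_t(x,\cdot)\|_{L^2}^2\le\sup p_t\le Ct^{-n/2}$. As $n\le 3$, this gives $\sup_x\|\mathsf G(x,\cdot)\|_{L^2}<\infty$. Also $\sup_y\int\mathsf G(x,y)\,dx<\infty$, since the invariant density is bounded above and below.

For $F$ on $M^2$ define $\Pi F(\gamma)=\iint_{0<s<t<|\gamma|}F(\gamma_s,\gamma_t)\,ds\,dt$. The form $\int\Pi F\,\Pi F'\,d\mu_K$ has a non-negative kernel on $M^4$. Splitting according to the order of the four times, we bound this kernel by a constant times a sum of six terms of the form
\[
\mathsf G(x_1,x_2)\,\mathsf G(x_2,x_3)\,\mathsf G(x_3,x_4).
\]
Each lies in $L^2(M^4)$. Hence $\Pi:L^2(M^2)\to L^2(\mu_K)$ is bounded and $\Pi^\star\Pi$ is Hilbert--Schmidt. Then so is $\Pi\Pi^\star$, which therefore has a kernel in $L^2(\mu_K\otimes\mu_K)$.

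For bounded $\phi,\phi'\ge0$ supported on $|\gamma|\le K$ we have $\Pi^\star\phi(x,y)=\int\phi(\xi\eta\zeta)\,d\mu_3^{x,y}$, so
\[
\int\phi(\xi\eta\zeta)\,\phi'(\xi'\eta'\zeta')\,d\MM=\langle\phi,\Pi\Pi^\star\phi'\rangle_{L^2(\mu_K)} .
\]
The kernel of $\Pi\Pi^\star$ is thus the required density on durations at most $K$.
\end{proof}

For $R\in\St$ let $D(\gamma)$ be the density of $R$ with respect to $\Pb$ on $\F_{|\gamma|}$, chosen jointly measurable in $(R,\gamma)$. Put
\[
S(\gamma)=\int_0^{(|\gamma|-\ell)^+}f(\gamma_{[s,s+\ell]})\,ds,\qquad \Dt=e^{-S}D .
\]
Let $\MM_\ell$ be the restriction of $\MM$ to $|\xi|,|\zeta|,|\xi'|,|\zeta'|\ge\ell$.

\begin{definition}
At Level 2.5, $R\in\St$ satisfies the \emph{exchange condition} if
\begin{equation}\label{eq:E1}
\Dt(\xi\eta\zeta)\,\Dt(\xi'\eta'\zeta')=\Dt(\xi\eta'\zeta)\,\Dt(\xi'\eta\zeta')\qquad\MM_\ell\text{-a.e.}
\end{equation}
At Level 2 we require in addition that
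\begin{equation}\label{eq:E2}
\Dt(\xi\eta\zeta)\,\Dt\big((\xi'\eta'\zeta')^\wedge\big)=\Dt(\xi\eta'\zeta)\,\Dt\big((\xi'\eta\zeta')^\wedge\big)\qquad\MM_\ell\text{-a.e.}
\end{equation}
\end{definition}

\begin{proposition}[Exchange condition -- necessity]\label{prop:necessary}
Suppose $n\le3$. Let $Q_k=Z_ke^{TR_T(f)}\P$ be a sequence of finite cost, where $Z_k$ is any non-negative $\G_{T}$-measurable function. If the law of $R_T$ under $Q_k$ converges to $\Gamma$, then $\Gamma$-almost every $R$ satisfies the exchange condition.
\end{proposition}

\begin{proof}
Put $\gamma_1=\xi\eta\zeta$ and $\gamma_1'=\xi\eta'\zeta$. For \eqref{eq:E1} put $\gamma_2=\xi'\eta'\zeta'$ and $\gamma_2'=\xi'\eta\zeta'$. For \eqref{eq:E2} let $\gamma_2,\gamma_2'$ be the reversals of these two paths. In both cases $\gamma_i$ and $\gamma_i'$ have the same initial and final segments of duration $\ell$, and $|\gamma_1|+|\gamma_2|=|\gamma_1'|+|\gamma_2'|$.

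\emph{Truncation.} Let $m$ be a finite measure equivalent to $\MM_\ell$. By Lemma~\ref{lem:ac} its images under $(\gamma_1,\gamma_2)$ and $(\gamma_1',\gamma_2')$ have densities $\pi$ and $\pi'$ with respect to $\mu\otimes\mu$. Let $\mathcal A_K$ be the set where $\pi(\gamma_1,\gamma_2)$, $\pi'(\gamma_1',\gamma_2')$ and $|\gamma_1|+|\gamma_2|$ are at most $K$, and let $\mathcal A\subset\mathcal A_K$ be Borel. The image of $1_{\mathcal A}e^{-S(\gamma_1)-S(\gamma_2)}m$ under $(\gamma_1,\gamma_2)$ then has a bounded density $q$, vanishing for durations above $K$. Define $q'$ in the same way from $\gamma_1',\gamma_2'$. Put
\[
U_T(q)=\frac1{T^2}\int q(X_{[s_1,t_1]},X_{[s_2,t_2]})\,ds_1\,dt_1\,ds_2\,dt_2,
\]
where the integral is over pairs of disjoint subintervals of $(0,T)$. Uniformly in $X$,
\begin{equation}\label{eq:U}
U_T(q)=(R_T\otimes R_T)(\bar q)+O(1/T),\qquad \bar q(\omega,\omega')=\int_0^K\!\!\int_0^Kq(\omega_{[0,s]},\omega'_{[0,t]})\,ds\,dt .
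\end{equation}

\emph{An identity at finite $T$.} When $t_1<s_2$, write $X=\omega_0\gamma_1\omega_1\gamma_2\omega_2$, where $\gamma_i=X_{[s_i,t_i]}$ runs from $x_i$ to $y_i$. By the Markov property, the product of $\P$ with Lebesgue measure on the four times becomes
\[
\mu(d\gamma_1)\,\mu(d\gamma_2)\int\nu(dx)\,\mu^{x,x_1}(d\omega_0)\,\mu^{y_1,x_2}(d\omega_1)\,\P_{y_2}(d\omega_2),
\]
restricted to $|\omega_0|+|\omega_1|<T-|\gamma_1|-|\gamma_2|$. The case $t_2<s_1$ is symmetric. The measure of the outer pieces $\omega_j$ depends on $\gamma_1,\gamma_2$ only through their endpoints and total duration, so it is the same for $\gamma_1',\gamma_2'$.

Let $\mathsf m$ be the measure obtained by drawing the two triples from $1_{\mathcal A}m$, and then the order and the outer pieces as above. Assemble a path $X$ using $\gamma_1,\gamma_2$, and a path $X'$ using $\gamma_1',\gamma_2'$. For bounded $\Phi$,
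\begin{equation}\label{eq:finiteT}
\E_{Q_k}[\Phi(R_T)U_T(q)]=\frac1{T^2}\int\Phi(R_T(X))\,w\,d\mathsf m,\qquad w=Z_k(X)\,e^{TR_T(X)(f)-S(\gamma_1)-S(\gamma_2)} .
\end{equation}
The same formula holds for $q'$, with $X'$ and the corresponding weight $w'$.

We claim that $w=w'$ almost everywhere. The exponent is the integral of $f$ over those windows of length $\ell$ which are contained in neither $\gamma_i$. Such windows meet $\gamma_i$ only in its initial or final segment of duration $\ell$, so the two exponents agree. Next, $X$ and $X'$ have the same starting point and the same $\rho_T$. In the case of \eqref{eq:E1} they also have the same $J_T$ almost everywhere. Indeed, line integrals are almost everywhere additive when a path is cut at Lebesgue distributed times. This applies to the five pieces of $X$ and of $X'$. It also applies to the three pieces of each $\gamma_i$ and $\gamma_i'$, whose law under $m$ is absolutely continuous with respect to $\mu_3$. Hence $Z_k(X)=Z_k(X')$, which proves the claim.

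\emph{The limit.} Let $\Phi(R)$ be a bounded Lipschitz function of finitely many $R(f_i)$. The paths $X$ and $X'$ differ by the replacement of two pieces of bounded duration, so $\Phi(R_T(X))-\Phi(R_T(X'))=O(1/T)$. Taking $\Phi=1$ in \eqref{eq:finiteT} shows that $T^{-2}\int w\,d\mathsf m$ is bounded. Therefore
\[
\E_{Q_k}\big[\Phi(R_T)\big(U_T(q)-U_T(q')\big)\big]\to0 .
\]
By \eqref{eq:U} and Lemma~\ref{lem:limit}, $\int\Phi(R)\,(R\otimes R)(\bar q-\bar q')\,d\Gamma=0$. As $\Phi$ is arbitrary, $(R\otimes R)(\bar q)=(R\otimes R)(\bar q')$ for $\Gamma$-almost every $R$. This says that
\[
\int_{\mathcal A}\Dt(\gamma_1)\Dt(\gamma_2)\,dm=\int_{\mathcal A}\Dt(\gamma_1')\Dt(\gamma_2')\,dm<\infty .
\]
It remains to let $K$ run through $\N$, and $\mathcal A$ through a countable generating algebra of $\mathcal A_K$.
\end{proof}

\subsection{Markov property}

\begin{definition}
Let $W=\int_{-\ell}^0f(X_{[s,s+\ell]})\,ds$, and let $R^\circ$ be the probability measure proportional to $e^{-W}R$. We call $R\in\St$ \emph{$f$-Markov} if $\F_{(-\infty,0]}$ and $\F_{[0,\infty)}$ are conditionally independent given $X_0$ under $R^\circ$.
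\end{definition}

\begin{lemma}\label{lem:markov}
If $R\in\St$ satisfies \eqref{eq:E1}, then $R$ is $f$-Markov.
\end{lemma}

\begin{proof}
For $c>\|f\|_\infty$ the function $e^{-c|\xi\eta\zeta|}\Dt(\xi\eta\zeta)$ is $\mu_3$-integrable. Multiply \eqref{eq:E1} by $e^{-c|\xi'\eta'\zeta'|}$ and integrate over the primed triple, with the junctions fixed. This gives finite Borel functions $a_1,a_2\ge0$ with
\begin{equation}\label{eq:rankone}
\Dt(\xi\eta\zeta)=a_1(\xi,\zeta)\,a_2(\eta)\qquad\mu_3\text{-a.e.\ on }|\xi|,|\zeta|\ge\ell .
\end{equation}
(At junctions where $\Dt$ vanishes almost everywhere we take $a_1=a_2=0$.) For almost all $r,r'\ge\ell$ there is a set $\mathcal T\subset(0,\infty)$ of full measure, with $\mathcal T+1\subset\mathcal T$, such that \eqref{eq:rankone} holds almost everywhere at durations $r,t,r'$ for each $t\in\mathcal T$. Fix such $r,r'$ and put
\[
\xi=X_{[-r,0]},\qquad\eta_t=X_{[0,t]},\qquad\zeta_t=X_{[t,t+r']} .
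\]
We have $S(\xi\eta_t\zeta_t)=S(\xi)+W+S(\eta_t\zeta_t)$. So for $t\in\mathcal T$ the law of $\xi\eta_t\zeta_t$ under $R^\circ$ has density proportional to
\begin{equation}\label{eq:circ}
e^{S(\xi)}\,a_1(\xi,\zeta_t)\,a_2(\eta_t)\,e^{S(\eta_t\zeta_t)}
\end{equation}
with respect to $\Pb$. Under $\Pb$ the three pieces are independent given the junctions.

Let $\psi$ be a bounded function of $\xi$ and $Y=\E_{R^\circ}[\psi|\F_{[0,\infty)}]$. By \eqref{eq:circ},
\[
\E_{R^\circ}[\psi|\F_{t+r'}]=\phi(X_0,\zeta_t),\qquad t\in\mathcal T,
\]
with a Borel function $\phi$ that does not depend on $t$. Along $t+\N$ the left side converges a.s.\ to $Y$. Since $R^\circ$ is equivalent to $R$, Lemma~\ref{lem:basic}(iii) gives $Y=\phi(X_0,\zeta_t)$ a.s.\ for every $t\in\mathcal T$.

In particular, for large $t\in\mathcal T$ the variable $Y$ is a function of $\eta_t$, as well as of $(X_0,\zeta_t)$. By \eqref{eq:circ}, the law of $(\eta_t,\zeta_t)$ given $(X_0,X_t)=(x,y)$ is equivalent to a product measure. Its second factor may be taken to be $\P_y$ conditioned on the set of $\zeta$ for which $a_1(\cdot,\zeta)$ is not null on the paths of duration $r$ ending at $x$. This factor does not depend on $t$. It follows that $\phi(x,\cdot)$ is almost everywhere equal to its mean $\phi'(x,y)$ under this factor.

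Thus $Y=\phi'(X_0,X_t)$ a.s.\ for large $t\in\mathcal T$, and by Lemma~\ref{lem:basic}(iii) for all $t\in\mathcal T$. Letting $t\downarrow0$ shows that $Y$ agrees a.s.\ with an $\F_{0+}$-measurable variable. Since $R\ll\Pb$ on $\F_1$, Blumenthal's zero-one law shows that $Y$ is a function of $X_0$. As $r$ can be arbitrarily large, the lemma follows.
\end{proof}

\subsection{Sufficient condition for optimality}

\begin{lemma}\label{lem:loglik}
Suppose $R$ is $f$-Markov with density $\rho$. There is a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For any two durations and $\Pb$-almost every concatenation $\xi\eta$, with junction $x$,
\[
C^{-1}D(\xi)D(\eta)\le\rho(x)D(\xi\eta)\le CD(\xi)D(\eta).
\]
The same holds for $\Dt$.
\item[(ii)] If $R'\in\St$ has density $\rho$ and $N>0$, then $\log\Dt(X_{[0,N]})$ is $R'$-integrable. In particular $R'\ll R$ on $\F_N$. Denote the integral by $\LL_N(R')$. If $R''\in\St$ has the same density and current as $R'$, then $|\LL_N(R')-\LL_N(R'')|\le C$.
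\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $W$ is bounded, the joint law of past and future given $X_0$ is within constant factors of a product measure. It is then within constant factors of the product of its own marginals, which is the claim for $D$. For $\Dt$ use $|S(\xi\eta)-S(\xi)-S(\eta)|\le\ell\|f\|_\infty$.

(ii) Consider the probability measure
\[
\widetilde R=c_N\exp\Big(-\int_{-\ell}^Nf(X_{[s,s+\ell]})\,ds\Big)R .
\]
Its density $\mathcal E$ with respect to $\Pb$ on $\F_N$ lies within a factor $e^{2\ell\|f\|_\infty}$ of $c_N\Dt$. For $t\in[0,N]$ the integral is the sum of $W$ shifted by $t$, a function of the path before $t$, and a function of the path after $t$. Hence $\widetilde R$ is a Markov process on $[0,N]$, in general not time-homogeneous.

It has finite entropy, so (G) provides a control $\widetilde u$. For smooth $\varphi$ and almost every $s$,
\[
\langle\widetilde u_s,\nabla\varphi(X_s)\rangle=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\E_{\widetilde R}[\varphi(X_{s+\varepsilon})-\varphi(X_s)|\F_s]-(\half\Delta+b)\varphi(X_s)\quad\text{in }L^1 .
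\]
The right side is a function of $X_s$. So $\widetilde u_s=v(s,X_s)$ for a Borel field $v$. The one-time marginals $\widetilde\rho_s$ of $\widetilde R$ are comparable to $\rho$, with constants depending on $N$. Therefore $\log\widetilde\rho_0\in L^1(\rho)$ and $\int_0^N\!\int\|v\|^2\rho\,dx\,ds<\infty$.

On the event $\int_0^N\|v(s,X_s)\|^2ds<\infty$ define
\[
\mathcal E'=\widetilde\rho_0(X_0)\exp\Big(\int_0^N\langle v,dB\rangle-\half\int_0^N\|v\|^2ds\Big),
\]
and put $\mathcal E'=0$ elsewhere. By (G), $\mathcal E'\ge\mathcal E$ $\Pb$-a.s. Localization and Fatou's lemma give $\Pb(\mathcal E')\le1$. Hence $\mathcal E'=\mathcal E$ $\Pb$-a.s., and so $R'$-a.s. As $R'$ has density $\rho$, it follows that $\log\mathcal E\in L^1(R')$. By (G) and Lemma~\ref{lem:basic}(ii) for $R'$,
\[
\E_{R'}\log\mathcal E=\int\rho\log\widetilde\rho_0\,dx+\int_0^N\!\!\int\big(\langle v,u_{\rho,J_{R'}}\rangle-\half\|v\|^2\big)\rho\,dx\,ds .
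\]
This depends on $R'$ only through its density and current.
\end{proof}

\begin{lemma}\label{lem:reversal}
Suppose $R\in\St$ has density $\rho$ and satisfies \eqref{eq:E1} and \eqref{eq:E2}. Then $\LL_N(R')-\LL_N(R)$ is bounded in $N\in\N$ for every $R'\in\St$ with density $\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loglik}(ii), $\widehat R\ll R$ on every $\F_N$. Reversing time, we see that the two laws are equivalent there. So $D(\gamma)>0$ if and only if $D(\widehat\gamma)>0$, up to null sets. Where $D>0$ put
\[
\chi(\gamma)=\log\Dt(\gamma)-\log\Dt(\widehat\gamma).
\]
By Lemma~\ref{lem:loglik}, $\chi(X_{[0,k]})$ is $R'$-integrable with mean $e_k=\LL_k(R')-\LL_k(\widehat{R'})$, and
\begin{equation}\label{eq:quasi}
|\chi(\xi\eta)-\chi(\xi)-\chi(\eta)|\le C'\qquad R'\text{-a.s.}
\end{equation}
for adjacent segments of any durations. By Kingman's subadditive ergodic theorem, $\chi(X_{[0,k]})/k$ converges $R'$-a.s.\ and in $L^1$.

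Divide \eqref{eq:E1} by \eqref{eq:E2}. This gives $\chi(\xi'\eta'\zeta')=\chi(\xi'\eta\zeta')$ wherever the factors $a_1,a_2$ of both triples in \eqref{eq:rankone} are positive. So there is a real Borel function $\chi_0$ with $\chi(\xi\eta\zeta)=\chi_0(\xi,\zeta)$ almost everywhere on $\{D(\xi\eta\zeta)>0,\ |\xi|,|\zeta|\ge\ell\}$. Choose $r,t,r'$ such that this holds at durations $r,t+k,r'$ for all integers $k\ge0$. Lemma~\ref{lem:basic}(iii) for $R'$ gives
\[
\liminf_{k\to\infty}|\chi(X_{[-r,\,t+k+r']})|<\infty\qquad R'\text{-a.s.}
\]
By \eqref{eq:quasi} and stationarity, the limit in Kingman's theorem is therefore zero. Thus $e_k/k\to0$ and $|e_{j+k}-e_j-e_k|\le C'$, which forces $|e_k|\le C'$.

It follows that $\LL_N(R')$ is within $C'$ of $\LL_N(\half R'+\half\widehat{R'})$, and likewise for $R$. Both symmetrized laws have density $\rho$ and zero current, so Lemma~\ref{lem:loglik}(ii) completes the proof.
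\end{proof}

\begin{proposition}[Exchange condition -- sufficiency]\label{prop:sufficient}
If $R\in\St$ satisfies the exchange condition, then $R$ is the unique solution of Problem~\ref{prob:ergodic} with $z=z(R)$ and $A=0$.
\end{proposition}

\begin{proof}
Suppose $R'\in\St$ satisfies $z(R')=z(R)$ and $R'(f)-h(R')\ge R(f)-h(R)$. We show that $R'=R$. Below, $O(1)$ means bounded in $N\in\N$.

Since $\log D=\log\Dt+S$,
\[
H_N(R'|R)=H_N(R')-\LL_N(R')-NR'(f)+O(1).
\]
Subtract the same identity for $R$ in place of $R'$. By Lemma~\ref{lem:loglik}(ii) at Level 2.5, or Lemma~\ref{lem:reversal} at Level 2,
\[
H_N(R'|R)=H_N(R')-H_N(R)-N\big(R'(f)-R(f)\big)+O(1).
\]
Lemma~\ref{lem:basic}(i) gives $H_N(R')\le Nh(R')+O(1)$. By Lemma~\ref{lem:loglik}(i) the sequence $H_N(R)+\log C$ is subadditive, so $H_N(R)\ge Nh(R)-\log C$. Hence $H_N(R'|R)$ is bounded.

By stationarity it follows that $R'\ll R$ on the whole two-sided path space, with a shift invariant density. An invariant variable agrees a.s.\ with a function of the past, and also with a function of the future. These are conditionally independent given $X_0$ under the equivalent measure $R^\circ$. So $dR'/dR$ is a function of $X_0$. It equals one, because $R'$ and $R$ have the same marginal.
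\end{proof}

\section{Exact conditioning -- the large deviation principle}\label{sec:main}

As in \cite[Section 3]{BCCK}, a vector potential can be absorbed in the drift. Let $\P^A$ and $h^A$ be defined as $\P$ and $h$, with drift $b+A$. Put $V_A=\half\|A\|^2+\langle A,b\rangle+\half\div A$. The set $\St$ does not change, and Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\frac{d\P^A}{d\P}\Big|_{\F_T}=e^{TJ_T(A)-T\rho_T(V_A)},\qquad h^A(R)=h(R)-J_R(A)+\int V_A\,\rho\,dx .
\end{equation}
We first condition on events of positive probability. No regularity is asked of them.

\begin{proposition}\label{prop:events}
Suppose $n\le3$. Let $T_k\to\infty$ and $E_k\in\G_{T_k}$, with $\P(E_k)\ge e^{-CT_k}$ and $z_{T_k}\to z$ uniformly on $E_k$. Then $I(z)<\infty$. For all bounded continuous local $f$ and all $A\in\mathfrak X(M)$, Problem~\ref{prob:ergodic} has a unique solution $R^{f,A}$. This solution is $f$-Markov, and
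\[
\frac1{T}\log\E\big[e^{TR_{T}(f)+TJ_{T}(A)}\,\big|\,E_k\big]\longrightarrow\Lambda_z(f,A).
\]
\end{proposition}

\begin{proof}
Put $F_T=R_T(f)+J_T(A)$ and $F(R)=R(f)+J_R(A)$. Consider the probability measures
\[
Q_k^{f,A}\propto1_{E_k}e^{TF_T}\,\P,\qquad Q_k'\propto1_{E_k}e^{T\rho_T(V_A)}e^{TR_T(f)}\,\P^A .
\]
By the Cauchy--Schwarz inequality, $\P^A(E_k)\ge e^{-C'T}$. So $Q_k'$ has finite cost relative to $\P^A$, and we may apply Sections~\ref{sec:ergodic} and \ref{sec:exchange} with drift $b+A$.

By Lemma~\ref{lem:limit}, every limit $\Gamma$ of the laws of $R_T$ under $Q_k'$ is carried by $\{R\in\St:z(R)=z\}$. In particular $I(z)<\infty$. By Proposition~\ref{prop:necessary}, Lemma~\ref{lem:markov} and Proposition~\ref{prop:sufficient}, $\Gamma$-almost every $R$ is $f$-Markov and is the unique maximizer of $R(f)-h^A(R)$ on this set. By \eqref{eq:girsanov} it is the unique solution $R^{f,A}$ of Problem~\ref{prob:ergodic}. Lemma~\ref{lem:limit} now gives $\E_{Q_k'}|F_T-F(R^{f,A})|\to0$.

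The same holds under $Q_k^{f,A}$. Indeed $TR_T(f)$ is within a constant of an $\F_T$-measurable variable, so by \eqref{eq:girsanov} the two measures are within constant factors of each other on $\F_T$.

Apply this to $(sf,sA)$ for $s\in[0,1]$. Since $\E_{Q_k^{sf,sA}}F_T$ is increasing in $s$, bounded convergence gives
\[
\frac1T\log\E[e^{TF_T}|E_k]=\int_0^1\E_{Q_k^{sf,sA}}F_T\,ds\longrightarrow\int_0^1F(R^{sf,sA})\,ds .
\]
The integrand on the right is a subgradient of the convex function $s\mapsto\Lambda_z(sf,sA)$, which vanishes at $s=0$. So the integral equals $\Lambda_z(f,A)$.
\end{proof}

For $I(z)<\infty$ define
\[
h_z(R)=\begin{cases}h(R)-I(z)&\text{if }R\in\St\text{ and }z(R)=z,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Large deviations under exact conditioning]\label{thm:main}
Suppose $n\le3$. Consider Level 2 or Level 2.5, and let $C>0$. There are events $G_T\in\G_T$ with $\P(G_T)\ge1-e^{-CT}$ that have the following property. If $T_k\to\infty$ and $\omega_k\in G_{T_k}$, then the sequence $z_{T_k}(\omega_k)$ is relatively compact. If it converges to $z$, then $I(z)<\infty$ and:
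\begin{itemize}
\item[(i)] the laws of $R_{T_k}$ under $\P(\,\cdot\,|\G_{T_k})(\omega_k)$ satisfy the LDP in $\mathcal P(\Omega)$ with speed $T_k$ and good rate function $h_z$;
\item[(ii)] $\Lambda_{T_k}(f,A)(\omega_k)\to\Lambda_z(f,A)$ for all $f$ and $A$ in the linear spans of $(f_i)$ and $(A_i)$;
\item[(iii)] $h_z$ has exactly one zero, which is a Markov process with feedback control $u_{\rho,J}$, where $\rho$ and $J$ are its density and current.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y_T$ be the list of the coordinates of $z_T$ and of the variables $\Lambda_T(f,A)$, for all rational combinations $f$ of the $f_i$ and $A$ of the $A_i$. It is $\G_T$-measurable and takes values in the compact metric space $[-\infty,\infty]^\N$. Partition this space into at most $e^T$ Borel cells, whose largest diameter tends to zero as $T\to\infty$. Let $G_T$ be the event that $Y_T$ lies in a cell of probability at least $e^{-(C+1)T}$. Then $\P(G_T)\ge1-e^{-CT}$.

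Let $E_k$ be the event that $Y_{T_k}$ lies in the cell of $Y_{T_k}(\omega_k)$. For each $i$ we have $\P(|J_T(A_i)|>K)<e^{-(C+1)T}$ if $K$ and $T$ are large. So every coordinate of $z_{T_k}(\omega_k)$ stays bounded. If this sequence converges to $z$, then Proposition~\ref{prop:events} applies to $E_k$. Now
\[
\frac1T\log\E[e^{TF_T}|E_k]=\frac1T\log\E[e^{T\Lambda_T(f,A)}|E_k]
\]
lies between the infimum and the supremum of $\Lambda_T(f,A)$ on $E_k$. Since the cells shrink, (ii) follows for rational combinations. By convexity it follows for all combinations.

For (i), regard $\mathcal P(\Omega)$ as a subset of a compact product of intervals in $\R^\N$, and extend $h_z$ by $\infty$. This function is convex, and it has compact level sets by (DV) and Lemma~\ref{lem:limit}. Its Legendre transform is $\Lambda_z(\cdot,0)$, so it is in turn the Legendre transform of $\Lambda_z(\cdot,0)$. For bounded $s$ the maximizers $R^{f+sf',0}$ stay in a level set of $h_z$. Being unique, they depend continuously on $s$. Hence $\Lambda_z(\cdot,0)$ is Gateaux differentiable.

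An exponentially tight family on a locally convex space, whose limiting logarithmic moment generating function is finite and Gateaux differentiable, satisfies the LDP with the Legendre transform as rate function \cite[Corollary 4.6.14]{DZ}. This gives the LDP in $\R^\N$. It restricts to $\mathcal P(\Omega)$, because $h_z=\infty$ outside this set.

Finally, the only zero of $h_z$ is $R^{0,0}$, which is Markov by Proposition~\ref{prop:events}. As in the proof of Lemma~\ref{lem:loglik}, its control is a function of $(s,X_s)$. Lemma~\ref{lem:basic}(ii) identifies this function as $u_{\rho,J}$.
\end{proof}

\begin{remark}
Every $z$ with $I(z)<C$ occurs as a limit in Theorem~\ref{thm:main}. Take $R$ with $z(R)=z$ and $h(R)<C$, and condition $\P$ on $R_T$ lying in a slowly shrinking neighbourhood of $R$. By (DV) these laws have finite cost and give $G_T$ probability tending to one. By Lemma~\ref{lem:limit}, $z_T\to z$ in probability under them.
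\end{remark}

The theorem also determines how much information the exact observation contains.

\begin{corollary}[Information rate]\label{cor:info}
Suppose $n\le3$ and $\nu=dx$, and let $R\in\St$ be ergodic. At either level,
\[
\lim_{T\to\infty}\frac1TH\big(R|_{\G_T}\,\big|\,\P|_{\G_T}\big)=I(z(R)).
\]
\end{corollary}

\begin{proof}
Write $z=z(R)$, and let $\mathcal H_T$ be the entropy in question. By the ergodic theorem, $z_T\to z$ in $R$-probability. The law $Q_T=(dR/d\P)|_{\G_T}\,\P$ agrees with $R$ on $\G_T$ and has entropy $\mathcal H_T$. So Lemma~\ref{lem:limit} gives $\liminf\mathcal H_T/T\ge I(z)$.

The entropy inequality gives $\limsup R(G_T^c)\le h(R)/C$, and $C$ is arbitrary. By Theorem~\ref{thm:main}(ii), for $f$ in the span of $(f_i)$ the bounded variables $\Lambda_T(f,0)$ therefore converge to $\Lambda_z(f,0)$ in $R$-probability. The chain rule, with the entropy inequality applied conditionally on $\G_T$, gives
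\[
H_T(R)-\mathcal H_T\ge T\big(R(f)-\E_R\Lambda_T(f,0)\big)-O(1).
\]
Divide by $T$, let $T\to\infty$, and optimize over $f$. We obtain $\limsup\mathcal H_T/T\le h(R)-h_z(R)=I(z)$.
\end{proof}

\section{Fixed density}\label{sec:density}

In this section we work at Level 2. By the contraction principle \cite{DV4}, $I$ is then the Donsker--Varadhan functional
\[
I_b(\rho)=-\inf_{0<\psi\in C^\infty(M)}\int\frac{(\half\Delta+b)\psi}{\psi}\,d\rho .
\]
Let $A\in\mathfrak X(M)$ be given, and include it among the $A_i$.

\begin{corollary}[Likelihood of the occupation measure]\label{cor:likelihood}
Suppose $n\le3$. Let $T_k\to\infty$ and $\omega_k\in G_{T_k}$ be as in Theorem~\ref{thm:main}, with $\rho_{T_k}(\omega_k)\to\rho$. Then
\[
\frac1{T_k}\log\frac{d\P^A}{d\P}\Big|_{\G_{T_k}}(\omega_k)\longrightarrow I_b(\rho)-I_{b+A}(\rho),
\]
where the density is computed with the conditional probabilities fixed in Section~\ref{sec:setting}.
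\end{corollary}

\begin{proof}
By \eqref{eq:girsanov} the left side is $\Lambda_T(0,A)-\rho_T(V_A)$, and
\begin{equation}\label{eq:LambdaA}
\Lambda_\rho(0,A)=\int V_A\,\rho\,dx+I_b(\rho)-I_{b+A}(\rho).
\end{equation}
Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{corollary}[Linear PDE for the conditioned current]\label{cor:pde}
In Corollary~\ref{cor:likelihood}, suppose also that $\rho$ is smooth and positive. Let $\Phi$ and $\Psi$ solve
\[
\div(\rho\nabla\Phi)=\half\Delta\rho-\div(\rho b),\qquad\div(\rho\nabla\Psi)=\div(\rho A),
\]
and put $J=\rho(b+\nabla\Phi)-\half\nabla\rho$. Then
\[
\frac1{T_k}\log\E\big[e^{T_kJ_{T_k}(A)}\big|\G_{T_k}\big](\omega_k)\longrightarrow\int\langle A,J\rangle\,dx+\half\int\|A-\nabla\Psi\|^2\rho\,dx .
\]
\end{corollary}

\begin{proof}
By G\"artner's formula \cite{Gartner}, see also \cite[Section 5]{BCCK}, we have $I_b(\rho)=\half\int\|\nabla\Phi\|^2\rho\,dx$ and $I_{b+A}(\rho)=\half\int\|\nabla\Phi-\nabla\Psi\|^2\rho\,dx$. Insert these in \eqref{eq:LambdaA}, and use that $A-\nabla\Psi$ is orthogonal to gradients in $L^2(\rho)$.
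\end{proof}

\begin{example}[Brownian motion]
Let $n\le3$, $b=0$, $\nu=dx$ and $\div A=0$. For typical observations $\rho=1$, and the limit in Corollary~\ref{cor:pde} is $\half\int\|A\|^2dx$. On a flat torus, with $A$ constant, this equals the unconditioned value. So knowing the whole occupation measure does not change the large deviations of the winding numbers. Furthermore, the diffusion with drift $A$ has entropy $\half T\int\|A\|^2dx$ relative to Brownian motion. By Corollary~\ref{cor:info}, only $o(T)$ of this entropy is visible in its occupation measure.
\end{example}

\section{Higher dimensions}\label{sec:high}

The restriction on the dimension is necessary, for a classical reason \cite{DEK}.

\begin{proposition}
Suppose $n\ge4$. At either level $\G_T=\F_T$ up to $\P$-null sets. For every $b$ and $\nu$, Theorem~\ref{thm:main}(i) is false, and Corollary~\ref{cor:likelihood} is false for some $A$. The limit in Corollary~\ref{cor:info} equals $h(R)$.
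\end{proposition}

\begin{proof}
Divide $[0,t]$ into $k$ equal intervals. The expected sum of the squared diameters of their images under $X$ is bounded in $k$. By Fatou's lemma, $X([0,t])$ has a.s.\ finite two-dimensional Hausdorff measure. As $n-2\ge2$, it has zero Newtonian capacity in every chart \cite[Theorem 8.7]{Mattila}. Such a set is polar for Brownian motion on $M$, whose local Green functions are comparable to the Newtonian kernel \cite{LSW}. By Girsanov's theorem it is polar for our diffusion. The Markov property at rational times now shows that $X$ is a.s.\ injective.

For an injective path the support of $\rho_T$ is an arc with endpoint $X_0$. The point $X_t$ is the one which cuts off an initial subarc of mass $t/T$. So $X_{[0,T]}\mapsto(X_0,\rho_T)$ is injective on a Borel set of full measure, and its inverse is Borel by the Lusin--Souslin theorem. This proves the first and the last assertion.

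Let $R^\star$ be the stationary diffusion with drift $b$, and $\rho^\star$ its density. Choose $A\ne0$ with $\div(\rho^\star A)=0$, and let $R^\pm$ be the stationary diffusions with drifts $b\pm A$. The laws $R^\star$ and $\half R^++\half R^-$ are distinct elements of $\St$ with the same density and current. So for $z=z(R^\star)$, which is the typical limit of $z_T$, the function $h_z$ is finite at two points. But given $\G_T$, each $R_T(f_i)$ is determined up to $O(1/T)$, so the large deviation lower bound fails. Likewise, for typical paths the left side in Corollary~\ref{cor:likelihood} tends to $-\half\int\|A\|^2\rho^\star dx$, whereas the right side is zero.
\end{proof}

\section{Discussion}\label{sec:discussion}

For smooth non-degenerate diffusions on closed manifolds of dimension at most three, the ergodic control problems with fixed density, or with fixed density and current, describe exact conditioning at exponential scale. In higher dimensions the exact data determine the path. With regard to the question of \cite{BCCK} about general Markov processes, the decisive property in our proof is the square integrability of the Green kernel in Lemma~\ref{lem:ac}. We have not carried out an extension to jump processes, nor have we treated conditioning on the current alone.

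Two further questions remain. The proof gives no rate, and it would be useful to know the true size of the $o(T)$ error in the log likelihood ratio. For $n\ge5$ one may observe $\rho_T$ and $J_T$ only at a spatial resolution $\varepsilon(T)$. Counting near intersections suggests a transition where $T\varepsilon^{n-4}$ is of order one, but we have no proof of this.

\appendix

\section{Proof of Lemma~\ref{lem:limit}}\label{app}

An LDP with a good rate function on a Polish space implies exponential tightness along sequences \cite[Exercise 4.1.10]{DZ}. With the entropy inequality this gives tightness under $Q_k$. If $\Phi\le h$ is bounded and continuous, the entropy inequality and Varadhan's lemma give $\limsup\E_{Q_k}\Phi(R_T)\le C$. Letting $\Phi$ increase to $h$ we obtain $\int h\,d\Gamma\le C$.

For the remaining assertions we approximate by continuous functions. Splitting a double sum into nearly independent sums goes back to Hoeffding; see \cite{ES} for its use in large deviations.

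Let $d\ge0$ be a bounded function on $\Omega^2$ which is $\F_\ell$-measurable in each variable, and put $\ell'=\ell+1$. Fix $\lambda>0$, a lag $r\ge\ell'$ and an offset $a\in[1,1+\ell')$. For integers $0\le i\le T$ put $s_i=a+i\ell'$. Attach to $i$ the interval $(s_i-1,s_i+\ell)$ and its translate by $r$. These two intervals are disjoint, and they meet the intervals of at most four other indices. So the indices split into five classes, within each of which all intervals are disjoint.

For a class with $j$ elements, the Markov property bounds the joint law of the $2j$ segments $X_{[s_i,s_i+\ell]}$, $X_{[s_i+r,s_i+r+\ell]}$ under $\P$ by $\kappa^{2j}\,\Pb^{\otimes2j}$. The entropy inequality then gives
\[
\lambda\,\E_{Q_k}\sum_i d(\theta_{s_i}X,\theta_{s_i+r}X)\le5CT+5(T+1)\log\big(\kappa^2\,\Pb^{\otimes2}(e^{\lambda d})\big).
\]
Integrate over $a$ and $r\le T$, and do the same with the arguments of $d$ interchanged. The omitted pairs of times have measure $O(T)$, so
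\begin{equation}\label{eq:error1}
\limsup_k\E_{Q_k}(R_T\otimes R_T)(d)\le\frac{10\ell'}\lambda\Big(C+\log\big(\kappa^2\,\Pb^{\otimes2}(e^{\lambda d})\big)\Big).
\end{equation}
For $R\in\St$, the entropy inequality and Lemma~\ref{lem:basic}(i) give
\begin{equation}\label{eq:error2}
(R\otimes R)(d)\le\frac1\lambda\Big(2\ell'h(R)+\log\big(\kappa^2\,\Pb^{\otimes2}(e^{\lambda d})\big)\Big).
\end{equation}
If $d$ is a function of one path, one class suffices. The same argument then bounds $\E_{Q_k}T^{-1}\int_1^Td(\theta_sX)\,ds$ and $R(d)$ in the same way, and $d$ need not be bounded.

Given $\lambda$, choose a bounded continuous $q_\lambda$, depending on the same time interval as $q$, with $\Pb^{\otimes2}(e^{\lambda|q-q_\lambda|})\le2$. Since $j_A$ has all exponential moments under $\Pb$, we may also choose a bounded continuous $\F_1$-measurable $j_\lambda$ with $\Pb(e^{\lambda|j_A-j_\lambda|})\le2$. With $\Xi_t=tJ_t(A)$ we have
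\[
TJ_T(A)-\int_1^Tj_A(\theta_sX)\,ds=\int_1^2\Xi_s\,ds-\int_T^{T+1}(\Xi_s-\Xi_T)\,ds .
\]
Under $\P$, each exponential moment of the right side is bounded in $T$. By the entropy inequality the right side is $o(T)$ in $L^1(Q_k)$.

By \eqref{eq:error1}, replacing $(R_T\otimes R_T)(q)$ and $J_T(A)$ by $(R_T\otimes R_T)(q_\lambda)$ and $R_T(j_\lambda)$ causes an error $O(1/\lambda)+o(1)$ in $L^1(Q_k)$. By \eqref{eq:error2}, the corresponding replacement for $R$ causes an error $O(1/\lambda)$, both in $L^1(\Gamma)$ and uniformly on level sets of $h$. The replacements are bounded continuous functions on $\mathcal P(\Omega)$. Letting $\lambda\to\infty$ gives the convergence in law, the uniform integrability and the continuity of $J_R(A)$. \qed

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous, \emph{Brownian excursion conditioned on its local time}, Electron. Commun. Probab. 3 (1998).

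\bibitem{BC} A. C. Barato and R. Chetrite, \emph{A formal view on level 2.5 large deviations and fluctuation relations}, J. Stat. Phys. 160 (2015).

\bibitem{BCCK} J. Bierkens, V. Y. Chernyak, M. Chertkov and H. J. Kappen, \emph{Linear PDEs and eigenvalue problems corresponding to ergodic stochastic optimization problems on compact manifolds}, J. Stat. Mech. (2016); arXiv preprint, 2013.

\bibitem{CG} P. Cattiaux and N. Gozlan, \emph{Deviations bounds and conditional principles for thin sets}, Stochastic Process. Appl. 117 (2007).

\bibitem{CCMT} V. Y. Chernyak, M. Chertkov, S. V. Malinin and R. Teodorescu, \emph{Non-equilibrium thermodynamics and topology of currents}, J. Stat. Phys. 137 (2009).

\bibitem{CT} R. Chetrite and H. Touchette, \emph{Variational and optimal control representations of conditioned and driven processes}, J. Stat. Mech. (2015); arXiv:1506.05291.

\bibitem{CCC} I. Csisz\'ar, T. M. Cover and B.-S. Choi, \emph{Conditional limit theorems under Markov conditioning}, IEEE Trans. Inform. Theory 33 (1987).

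\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DS} J.-D. Deuschel and D. W. Stroock, \emph{Large Deviations}, Academic Press, 1989.

\bibitem{DF} P. Diaconis and D. Freedman, \emph{De Finetti's theorem for Markov chains}, Ann. Probab. 8 (1980).

\bibitem{DV1} M. D. Donsker and S. R. S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math. 28 (1975).

\bibitem{DV4} M. D. Donsker and S. R. S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, IV}, Comm. Pure Appl. Math. 36 (1983).

\bibitem{Dremaux} A. Dremaux, \emph{A one-parameter family of local-time conditioned processes: the generalized Brownian burglars}, arXiv:2609.03968.

\bibitem{DEK} A. Dvoretzky, P. Erd\H{o}s and S. Kakutani, \emph{Double points of paths of Brownian motion in $n$-space}, Acta Sci. Math. (Szeged) 12 (1950).

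\bibitem{ES} P. Eichelsbacher and U. Schmock, \emph{Large deviations of $U$-empirical measures in strong topologies and applications}, Ann. Inst. H. Poincar\'e Probab. Statist. 38 (2002).

\bibitem{Follmer} H. F\"ollmer, \emph{Time reversal on Wiener space}, Lecture Notes in Math. 1158, Springer, 1986.

\bibitem{Gartner} J. G\"artner, \emph{On large deviations from the invariant measure}, Theory Probab. Appl. 22 (1977).

\bibitem{KKT} S. Kusuoka, K. Kuwada and Y. Tamura, \emph{Large deviation for stochastic line integrals as $L^p$-currents}, Probab. Theory Related Fields 147 (2010).

\bibitem{Leonard} C. L\'eonard, \emph{Girsanov theory under a finite entropy condition}, S\'eminaire de Probabilit\'es XLIV, Springer, 2012.

\bibitem{LSW} W. Littman, G. Stampacchia and H. F. Weinberger, \emph{Regular points for elliptic equations with discontinuous coefficients}, Ann. Scuola Norm. Sup. Pisa 17 (1963).

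\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{MSW} J. Miller, S. Sheffield and W. Werner, \emph{Non-simple SLE curves are not determined by their range}, J. Eur. Math. Soc. 22 (2020); arXiv:1609.04799.

\bibitem{PPPY} R. Pemantle, Y. Peres, J. Pitman and M. Yor, \emph{Where did the Brownian particle go?}, Electron. J. Probab. 6 (2001).

\bibitem{Schmidt} T. Schmidt, \emph{Conditioned Brownian motion and local equivalence of path ensembles}, arXiv:2608.19744.

\bibitem{SZ} D. W. Stroock and O. Zeitouni, \emph{Microcanonical distributions, Gibbs states, and the equivalence of ensembles}, in: Random Walks, Brownian Motion, and Interacting Particle Systems, Birkh\"auser, 1991.

\bibitem{WY} J. Warren and M. Yor, \emph{The Brownian burglar: conditioning Brownian motion by its local time process}, S\'eminaire de Probabilit\'es XXXII, Springer, 1998.

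\bibitem{Whittle} P. Whittle, \emph{Some distribution and moment formulae for the Markov chain}, J. Roy. Statist. Soc. Ser. B 17 (1955).

\bibitem{ZZ} Y. Zhao and Y. Zhao, \emph{Angular occupation and level sets of planar Brownian motion}, arXiv:2611.17002.

\end{thebibliography}

\end{document}
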